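# A Transfer Argument for the Basestock Structure of an Approximate Dynamic Program for Natural Gas Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of a 2008 working paper by Lai, Margot, and Secomandi describes an approximate dynamic program for natural gas storage. It asserts that (a) the value function is concave in inventory and an optimal policy has two basestock targets, (b) the value function is supermodular in inventory and spot price, and the targets (c) decrease in the spot price and (d) increase in the prompt month futures price. We give a short, self-contained proof based on one inequality, which compares two merchants before and after a transfer of inventory. The proof uses no lattice programming, derivatives, or duality. Parts (a) and (c) require only that the expectations in the model be finite. Parts (b) and (d) are false under the hypothesis printed in the working paper, and we give counterexamples within its own price model. We prove these two parts under that hypothesis together with a second one: the prompt month futures price stochastically increases in the spot price. In the multidimensional Black model, both hypotheses hold when adjacent maturities are nonnegatively correlated.

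## 1. Introduction

A merchant who leases natural gas storage must decide each month how much to buy or sell, subject to limits on space and flow. Lai et al. [4] make this problem tractable with an approximate dynamic programming (ADP) model that tracks only the spot price and the prompt month futures price. Their Theorem 1 characterizes the value function and an optimal policy of this model. Their proof defers concavity to Secomandi [9], invokes six results from Topkis [10], and works through the injection, do-nothing, and withdrawal regions separately.

We make two contributions. First, we give a simpler proof. Concavity and supermodularity are both instances of one inequality: moving inventory to a merchant who holds less of it, and faces weakly higher prices, does not lower the combined value of the two merchants. This inequality passes through the Bellman maximization by a few lines of arithmetic, and through expectations by linearity. A single induction therefore delivers both properties, with no reference to the form of the optimal policy. One comparison of maximizers then gives the ordering of the targets and both of their monotonicity properties.

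Second, we show that the statement in [4] needs a correction. It assumes only that the next spot price stochastically increases in the prompt month futures price. Under this hypothesis alone, parts (b) and (d) are false. We prove them after adding the hypothesis that the prompt month futures price stochastically increases in the current spot price, which holds in all the numerical instances of [4]. We prove part (a) as printed, and part (c) without either hypothesis. Our comparisons refer to the working paper. We could not consult the text of the journal version [5], which may well include a hypothesis like ours, so we claim no priority for it.

The closest earlier work, besides [4], is that of Secomandi [9], who establishes the two-target structure when the spot price is the only price state variable. Meunier and Sossou Edou [6] and Bäuerle and Döttling [2] prove target structures for, respectively, lossless storage and storage without flow limits. The way we read the policy off a concave continuation value is the standard one used in these papers. Van de Ven et al. [11] show, in a battery model, that targets need not be monotone in a Markovian price.

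Another approach computes marginal values explicitly. Xu et al. [12] use dual decomposition to obtain a five-case recursion under independent prices, and Zheng et al. [13] treat Markovian prices. Anunrojwong et al. [1] prove discrete concavity from a marginal value recursion for unit trades at known prices. Such recursions also give algorithms, but they must be derived regime by regime, with conventions at the inventory bounds. Our argument avoids this step.

The ingredients of our proof have precedents. Quah [8] combines concavity and supermodularity in inequalities of the type that we use. Exchanging quantities between two optimal allocations is a familiar device in discrete convex analysis (Murota [7]). Chen et al. [3] give more general results on the preservation of supermodularity under maximization. We rely on none of these results. What we add is the observation that one elementary exchange suffices for the storage theorem.

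We state the model in §2 and prove the theorem in §3. In §4 we check the hypotheses for the Black model and give the counterexamples. We conclude in §5.

## 2. Storage Problem and ADP Model

This section recalls the model of [4], with the superscript ADP dropped. The stages are $i\in\mathcal I:=\{0,\ldots,N-1\}$, and inventory lies in $\mathcal X:=[0,\bar x]$. An action $a$ is a sale if positive and a purchase if negative. Given capacities $C^I<0<C^W$, the feasible actions at inventory $x$ form the interval

$$\mathcal A(x):=\{a\in[C^I,C^W]:x-a\in\mathcal X\}.$$

At spot price $s$, the unit purchase cost and the unit sale revenue are

$$p(s):=\alpha^Is+c^I,\qquad q(s):=\alpha^Ws-c^W,$$

where $0<\alpha^W\leqslant1\leqslant\alpha^I$ and $c^I,c^W>0$. Both increase in $s$, and $q(s)\leqslant p(s)$. The reward $r(a,s)$ equals $p(s)a$ for $a\leqslant0$ and $q(s)a$ for $a\geqslant0$.

Let $s_i$ and $F_{i,i+1}$ be the spot and prompt month futures prices in stage $i$, with $F_{N-1,N}=s_N=0$ by convention. Prices range over $\Re_+$, or over $(0,\infty)$ if the price model keeps them positive. A tilde marks a random variable. With discount factor $\delta>0$ and a fixed initial forward curve $(F_{0,j})_{j\in\mathcal I}$, the ADP model is $U_N:=0$ and, for $i\in\mathcal I$,

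$$W_i(y,f):=\delta\,\mathbb E\left[U_{i+1}(y,\tilde s_{i+1})\mid F_{i,i+1}=f\right],\tag{1}$$

$$u_i(x,s,f):=\max_{a\in\mathcal A(x)}\ r(a,s)+W_i(x-a,f),\tag{2}$$

$$U_i(x,s):=\mathbb E\left[u_i(x,s,\tilde F_{i,i+1})\mid s_i=s,\ F_{0,i+1}\right].\tag{3}$$

As is implicit in [4], we take the expectations in (1) and (3) to be finite. We use two further hypotheses only where stated. Each refers to all $i\in\mathcal I\setminus\{N-1\}$.

**(H1)** The distribution of $\tilde s_{i+1}$ in (1) stochastically increases in $f$.

**(H2)** The distribution of $\tilde F_{i,i+1}$ in (3) stochastically increases in $s$.

Stochastic increase is meant in the weak first-order sense: every quantile weakly increases. Hypothesis (H1) is the one printed in [4].

## 3. Structural Analysis

In this section, we introduce the transfer inequality, show that (2) preserves it, and deduce the theorem. Write $z^+:=\max\{z,0\}$. For real functions $g$ and $\hat g$ on a common interval, write $g\preceq\hat g$ if, for all $x$ and $\hat x$ in this interval,

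$$g(x)+\hat g(\hat x)\leqslant g(x-h)+\hat g(\hat x+h)\qquad\text{whenever }0\leqslant h\leqslant(x-\hat x)^+.\tag{4}$$

We need three facts about this relation.

**(i)** If $g\preceq\hat g$, then $\hat g-g$ weakly increases. To see this, take $x>\hat x$ and $h=x-\hat x$.

**(ii)** If $g\preceq g$ and $g$ is continuous, then $g$ is concave. Indeed, $h=(x-\hat x)/2$ gives midpoint concavity.

**(iii)** If $s\leqslant\hat s$, then $r(\cdot,s)\preceq r(\cdot,\hat s)$. For $h>0$, inequality (4) compares the increment of $r(\cdot,s)$ over $[x-h,x]$ with that of $r(\cdot,\hat s)$ over its leftward translate $[\hat x,\hat x+h]$. The latter is at least as large, because the slope of $r$, which is $p(s)$ to the left of zero and $q(s)$ to the right, weakly decreases in the action and increases in the price.

**Lemma 1** (Transfer). *Let $R\preceq\hat R$ on $[C^I,C^W]$ and $W\preceq\hat W$ on $\mathcal X$, with all four functions continuous. For $x\in\mathcal X$, define*

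$$u(x):=\max_{a\in\mathcal A(x)}R(a)+W(x-a),\qquad \hat u(x):=\max_{a\in\mathcal A(x)}\hat R(a)+\hat W(x-a).$$

*Then $u\preceq\hat u$.*

**Proof.** Let $0\leqslant h\leqslant(x-\hat x)^+$. Let $x=a+y$ and $\hat x=\hat a+\hat y$ be splits into an action and a remaining inventory that attain $u(x)$ and $\hat u(\hat x)$. Since $(x-\hat x)^+\leqslant(a-\hat a)^++(y-\hat y)^+$, we can write

$$h=k+\ell,\qquad 0\leqslant k\leqslant(a-\hat a)^+,\qquad 0\leqslant\ell\leqslant(y-\hat y)^+.$$

The actions $a-k$ and $\hat a+k$ lie between $a$ and $\hat a$. The inventories $y-\ell$ and $\hat y+\ell$ lie between $y$ and $\hat y$. Hence $(a-k,y-\ell)$ is a feasible split of $x-h$, and $(\hat a+k,\hat y+\ell)$ is a feasible split of $\hat x+h$. Applying (4) to each pair of functions gives

$$\begin{aligned}u(x)+\hat u(\hat x)&=R(a)+\hat R(\hat a)+W(y)+\hat W(\hat y)\\&\leqslant R(a-k)+\hat R(\hat a+k)+W(y-\ell)+\hat W(\hat y+\ell)\\&\leqslant u(x-h)+\hat u(\hat x+h).\qquad\square\end{aligned}$$

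**Theorem 1** (Structure of the ADP model). *Suppose that the expectations in (1) and (3) are finite. The following hold in each stage $i\in\mathcal I$.*

*(a) The function $U_i(\cdot,s)$ is concave for each $s$. There are targets $\underline b_i(s,f)\leqslant\bar b_i(s,f)$ in $\mathcal X$ such that an optimal action in (2) is*

$$a_i(x,s,f)=\begin{cases}\max\{C^I,\ x-\underline b_i(s,f)\}&\text{if }x<\underline b_i(s,f),\\0&\text{if }\underline b_i(s,f)\leqslant x\leqslant\bar b_i(s,f),\\\min\{C^W,\ x-\bar b_i(s,f)\}&\text{if }x>\bar b_i(s,f).\end{cases}\tag{5}$$

*(b) Under (H1) and (H2), $U_i$ is supermodular in $(x,s)$. That is, $U_i(\cdot,\hat s)-U_i(\cdot,s)$ weakly increases whenever $s\leqslant\hat s$.*

*(c) Both targets weakly decrease in $s$ for each $f$.*

*(d) Under (H1) and (H2), both targets weakly increase in $f$ for each $s$.*

**Proof.** Call a pair of prices $(t,\hat t)$ *admissible* if $t=\hat t$, or if $t<\hat t$ and both (H1) and (H2) hold. Condition the distribution in (1), or the one in (3), on each member of an admissible pair. Evaluating the two resulting quantile functions at a common uniform random variable produces two random prices that have these distributions and always form an admissible pair.

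*Value functions.* We show by backward induction that $W_i$, $u_i$, and $U_i$ are nonnegative and continuous in inventory, and that for all admissible $(s,\hat s)$ and $(f,\hat f)$,

$$W_i(\cdot,f)\preceq W_i(\cdot,\hat f),\qquad u_i(\cdot,s,f)\preceq u_i(\cdot,\hat s,\hat f),\qquad U_i(\cdot,s)\preceq U_i(\cdot,\hat s).\tag{6}$$

The function $U_N=0$ has the properties claimed for $U_i$. Suppose that $U_{i+1}$ has them. Inequality (4) is linear in $(g,\hat g)$, so averaging it over the coupled spot prices gives the first relation in (6). Lemma 1 and (iii) give the second. Averaging the second over the coupled futures prices gives the third.

Nonnegativity and continuity carry over at each of these three steps. Nonnegativity holds because doing nothing is feasible. The maximization preserves continuity, and measurability in prices, because $\mathcal A(x)$ is a compact interval with endpoints continuous in $x$. The expectations preserve continuity by dominated convergence: each integrand $g$ is nonnegative and, by (ii), concave, so $g(x)\leqslant g(x)+g(\bar x-x)\leqslant2g(\bar x/2)$. This completes the induction.

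By (6) and (ii), $W_i$ and $U_i$ are concave in inventory. By (6) and (i), part (b) holds.

*Targets.* Let $b(\lambda,f)$ be the smallest maximizer of $W_i(y,f)-\lambda y$ over $y\in\mathcal X$. Then

$$b(\lambda,f)\leqslant b(\hat\lambda,\hat f)\qquad\text{if }\lambda\geqslant\hat\lambda\text{ and }(f,\hat f)\text{ is admissible}.\tag{7}$$

Indeed, by (6) and (i), the objective for $(\hat\lambda,\hat f)$ is the objective for $(\lambda,f)$ plus a weakly increasing function. Every $y<b(\lambda,f)$ is strictly worse than $b(\lambda,f)$ for the latter objective, and hence also for the former. Define

$$\underline b_i(s,f):=b(p(s),f),\qquad\bar b_i(s,f):=b(q(s),f).$$

Since $q\leqslant p$ and both increase in $s$, inequality (7) gives $\underline b_i\leqslant\bar b_i$, part (c), and part (d).

*Policy.* Fix $(x,s,f)$ and view the objective in (2) as a function of $y=x-a\in\mathcal X$. Up to additive constants, it equals $W_i(y,f)-q(s)y$ for $y\leqslant x$ and $W_i(y,f)-p(s)y$ for $y\geqslant x$. These two concave functions peak at $\bar b_i$ and $\underline b_i$, respectively. The objective therefore weakly increases up to the point of $[\underline b_i,\bar b_i]$ nearest to $x$, and weakly decreases after it. It is optimal to move from $x$ toward this point as far as the capacities allow, which is (5). $\square$

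## 4. The Multidimensional Black Model

This section shows when Theorem 1 applies in full to the price model of [4], and that (H2) cannot be dropped. In this model, the maturities are $0=T_0<T_1<\cdots<T_{N-1}$. The futures price for maturity $T_i$ is a driftless geometric Brownian motion with volatility $\sigma_i>0$, and the driving Brownian motions have correlations $\rho_{ij}\in[-1,1]$.

Thus $\tilde s_{i+1}$ is $F_{i,i+1}$ times an independent lognormal variable with mean one. Moreover, for $1\leqslant i\leqslant N-2$, Gaussian regression gives

$$\tilde F_{i,i+1}=F_{0,i+1}\left(\frac{s_i}{F_{0,i}}\right)^{\beta_i}e^{\tilde\varepsilon_i},\qquad\beta_i:=\frac{\rho_{i,i+1}\sigma_{i+1}}{\sigma_i},\tag{8}$$

where $\tilde\varepsilon_i$ is independent of $s_i$ and normal, with mean $(\beta_i\sigma_i^2-\sigma_{i+1}^2)T_i/2$ and variance $(1-\rho_{i,i+1}^2)\sigma_{i+1}^2T_i$.

**Proposition 1** (Role of the correlations). *In the Black model, the expectations in (1) and (3) are finite and (H1) holds. In addition:*

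*(a) If $\rho_{i,i+1}\geqslant0$ for $1\leqslant i\leqslant N-2$, then (H2) holds.*

*(b) For each $\rho\in[-1,0)$, there is an instance with $N=4$ and $\rho_{23}=\rho$ in which $U_2$ is not supermodular and, for every choice of optimal targets, neither stage 1 target is weakly increasing in $f$.*

**Proof.** Each reward is at most $\bar x$ times the spot price, and all later prices generated by (1) and (3) are lognormal, so the expectations are finite. The multiplicative form of $\tilde s_{i+1}$ gives (H1). Part (a) follows from (8) and the fact that $F_{0,1}$ is a known constant.

For part (b), take $T_i=i$ and

$$\bar x=C^W=-C^I=\alpha^I=\alpha^W=c^I=c^W=\delta=1.$$

Let $F_{0,2}=2$ and $F_{0,3}=3$, with the other initial prices arbitrary. Give all maturities the same volatility $\sigma\leqslant1$. Set $\rho_{23}=\rho$, and let all other pairs of distinct maturities be uncorrelated. Write $\tilde\xi:=\exp(\sigma\tilde Z-\sigma^2/2)$, with $\tilde Z$ standard normal.

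Suppose that $W_i(\cdot,f)$ is affine with slope $w$. It is then optimal to fill the facility if $w>s+1$, to empty it if $w<s-1$, and to do nothing otherwise. So $u_i(\cdot,s,f)$ is affine, and its slope is the median $\operatorname{med}\{s-1,w,s+1\}$. Starting from $W_3=0$, we obtain these slopes in inventory:

$$\begin{aligned}U_3(\cdot,s):&\quad(s-1)^+,\\W_2(\cdot,f):&\quad v_\sigma(f):=\mathbb E\big[(f\tilde\xi-1)^+\big],\\U_2(\cdot,s):&\quad m_\sigma(s):=\mathbb E\big[\operatorname{med}\{s-1,\ v_\sigma(3(s/2)^\rho e^{\tilde\varepsilon_2}),\ s+1\}\big],\\W_1(\cdot,f):&\quad w_\sigma(f):=\mathbb E\big[m_\sigma(f\tilde\xi)\big].\end{aligned}$$

Let $\sigma\downarrow0$, with the underlying standard normal variables held fixed. Then $\tilde\xi\to1$, $\tilde\varepsilon_2\to0$, and $v_\sigma(f)\to(f-1)^+$ locally uniformly. The median is at most $s+1$ in absolute value, and $\tilde\xi\leqslant e^{|\tilde Z|}$. By dominated convergence, for each $t>0$ both $m_\sigma(t)$ and $w_\sigma(t)$ tend to

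$$m(t):=\operatorname{med}\{t-1,\ (3(t/2)^\rho-1)^+,\ t+1\}.$$

At $t=2$ the three arguments are $1$, $2$, and $3$. Near this point, therefore, $m(t)=3(t/2)^\rho-1$, which strictly decreases. Fix $t_1<2<t_2$ with $m(t_1)>2>m(t_2)$. For all sufficiently small $\sigma>0$,

$$m_\sigma(t_1)>m_\sigma(t_2),\qquad w_\sigma(t_1)>2>w_\sigma(t_2).$$

The first inequality shows that $U_2$ is not supermodular. Now consider stage 1.

- At $s=1$ the purchase cost is $2$. From zero inventory, the unique optimal action is to fill the facility if $f=t_1$ and to do nothing if $f=t_2$. Hence $\underline b_1(1,t_1)=1>0=\underline b_1(1,t_2)$.
- At $s=3$ the sale revenue is $2$. From full inventory, the unique optimal action is to do nothing if $f=t_1$ and to empty the facility if $f=t_2$. Hence $\bar b_1(3,t_1)=1>0=\bar b_1(3,t_2)$. $\square$

**Remark 1** (The gap in the original proof). The proof in [4] shows that $u_i$ is supermodular in $(x,s)$ for each fixed $f$, and then concludes that its expectation $U_i$ is supermodular. This inference is valid for a fixed distribution of $f$, a special case of (H2). However, the distribution in (3) varies with $s$. In the counterexample, a higher spot price signals a lower futures price, which lowers the value of stored gas.

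**Remark 2** (Numerical instances). The adjacent correlations in the instances of [4] are $0.98$ and $0.86$. By Proposition 1(a), all four parts of Theorem 1 apply to them.

## 5. Conclusions

The structure of the ADP storage model follows from one transfer inequality, which survives both maximization and averaging. With equal prices it gives concavity, the basestock policy, and the monotonicity of the targets in the spot price, assuming only finite expectations. With ordered prices, and under (H1) and (H2), it also gives supermodularity and the monotonicity of the targets in the prompt month futures price. These last two conclusions can fail under (H1) alone, so the theorem printed in [4] requires an additional hypothesis such as (H2).
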